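# A HANKEL CRITERION FOR SMOOTH OPTIMAL VALUE FUNCTIONS OF LINEARLY PERTURBED QUADRATIC PROGRAMS ON HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**KEYWORDS**

Quadratic programming, Hilbert spaces, optimal value function, higher-order directional derivatives, Hankel matrices, operator concave functions.

**ABSTRACT**

We ask which functions arise as the optimal value of a quadratic program with $m\ge1$ linear inequality constraints on a Hilbert space when all the data move along a line. A $C^\infty$ function on an open interval is locally of this kind if and only if it is analytic and the Hankel matrices $(a_{i+j+2})$ of its Taylor coefficients have at most $m$ positive eigenvalues. On each compact subinterval it is then the value of a strongly convex program with $m$ independent constraints. Under the Legendre, Slater and recession conditions, this determines all possible sequences of directional derivatives. The first $2m+1$ of them are arbitrary, and the next one is not. Without fixing $m$, we also describe all value functions, smooth or not, on a compact interval near which the value is finite.

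## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. To each parameter $\omega=(T,c_0,c_1,\dots,c_m,\alpha_1,\dots,\alpha_m)$, where $T$ is a bounded self-adjoint operator, $c_i\in\mathcal H$ and $\alpha_i\in\mathbb R$, we attach the problem

$$
\begin{cases}\min\ f(x,\omega):=\tfrac12\langle x,Tx\rangle+\langle c_0,x\rangle\\ \text{s.t. } g_i(x,\omega):=\langle c_i,x\rangle+\alpha_i\le0,\quad i=1,\dots,m.\end{cases}\tag{$QP_\omega$}
$$

Its optimal value is denoted by $\varphi(\omega)\in[-\infty,+\infty]$. Given $\omega_0$ and a direction $d$, we call the problems $(QP_{\omega_0+td})$, $t\in\mathbb R$, a *linear family with $m$ constraints*. We write $T(t)$, $c_i(t)$, $\alpha_i(t)$, $f(x,t)$, $g_i(x,t)$ for its data, and we call $\varphi(t):=\varphi(\omega_0+td)$ its *value*.

The family is *nondegenerate* on a compact interval $\Delta$ if there is $\delta>0$ such that, for all $t\in\Delta$, we have $T(t)\ge\delta\,\mathrm{Id}$ and the vectors $c_1(t),\dots,c_m(t)$ are linearly independent.

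Let $\psi$ be real-analytic near $s$, with $\psi(t)=\sum_k a_k(t-s)^k$. Put

$$H_n(\psi,s)=(a_{i+j+2})_{i,j=0}^{n-1},\qquad \kappa(\psi,s)=\sup_n\ \#\{\text{positive eigenvalues of }H_n(\psi,s)\},$$

where eigenvalues are counted with multiplicity. Thus $\kappa(\psi,s)\in\{0,1,\dots,\infty\}$ is the positive index of the *Hankel form* $\sum a_{i+j+2}p_ip_j$ on real polynomials $p(z)=\sum p_iz^i$.

Tam [17] gave a formula for the first directional derivative of $\varphi$ in Euclidean spaces, and Dong, Huyen and Thang [7] extended it to Hilbert spaces. Continuity of $\varphi$ is treated in [6], and the general first- and second-order theory in [4]. In finite dimensions, the value along a line is known to be piecewise quadratic for convex problems with a perturbed right-hand side or linear term [3]. It is piecewise rational for linear programs with a perturbed matrix [10]; see [5] for the complexity of this case. Inverse problems have been studied for solution maps, for instance in [13].

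This paper asks what the derivatives beyond the first can be, and more generally which functions of $t$ can be values. Without constraints the answer is classical. Up to an affine term one obtains the operator concave functions, which are those with $\kappa=0$; see Kraus [14] and Bendat and Sherman [2], and [1, 12] for the link with partial minimization.

We show that, for smooth functions, each linear constraint allows exactly one more positive eigenvalue. The necessity requires no convexity, Legendre property, constraint qualification or existence of solutions. The sufficiency is obtained with strongly convex problems on any prescribed compact subinterval. For example, $t^{5/2}$ needs exactly one constraint on $[1,2]$, while $t^{3/2}$ and $e^t$ cannot be obtained with any finite number.

The finiteness of $\kappa$ is the kind of condition that defines the generalized Nevanlinna functions of Krein and Langer [15], who realize them in spaces with an indefinite inner product. Lemma 2.1 and Proposition 2.1 are elementary versions of facts from that theory. A minimization problem needs more, namely one splitting into primal variables and multipliers that works for every $t$ in the interval. We construct it from a Hankel matrix of Chebyshev coefficients, a device used in approximation theory [11], together with the contraction property of balanced realizations (cf. [16]). The number $2m+2$ in Corollary 3.1 has a counterpart in the degree bound of Dym, Helton and McCullough [8] for noncommutative polynomials. We have not found the characterizations of Section 3 in the literature, even for $m=1$.

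Section 2 contains the auxiliary results. The characterizations and some examples are in Section 3, and Section 4 closes the paper.

## 2. Lemmas

By an *affine family of quadratic functions* on a Hilbert space we mean

$$\Phi(w,t)=\tfrac12\langle w,K(t)w\rangle+\langle b(t),w\rangle+\gamma(t),$$

where $K(t)$ is bounded and self-adjoint, and $K,b,\gamma$ are affine in $t$. A point $w$ is *stationary* at $t$ if $K(t)w+b(t)=0$. All stationary points at $t$ give the same value of $\Phi(\cdot,t)$, called the *stationary value*. A function is *meromorphic* on an open interval if it is a quotient of two real-analytic functions there.

**Lemma 2.1.** *Let $\Phi$ be an affine family of quadratic functions. Let $w(t)$ be a stationary point that depends analytically on $t$ near $s$, and put $\psi(t)=\Phi(w(t),t)$. If $K(s)$ is nonnegative on a subspace of codimension at most $k$, then $\kappa(\psi,s)\le k$.*

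*Proof.* After translating $t$ and $w$ we may assume that $s=0$ and $w(0)=0$. Then $b(t)=tb$ for a fixed vector $b$. Write $K(t)=K_0+tK_1$ and $w(t)=\sum_{j\ge1}w_jt^j$. Stationarity gives

$$K_0w_1=-b,\qquad K_0w_{j+1}=-K_1w_j\quad(j\ge1),\qquad \psi(t)=\gamma(t)+\tfrac t2\langle b,w(t)\rangle .$$

Hence $2a_{j+1}=\langle b,w_j\rangle$ for $j\ge1$. For $i,j\ge1$ we also have

$$\langle w_i,K_0w_{j+1}\rangle=-\langle w_i,K_1w_j\rangle=\langle w_{i+1},K_0w_j\rangle .$$

Repeated use of this identity yields

$$\langle w_{i+1},K_0w_{j+1}\rangle=\langle w_{i+j+1},K_0w_1\rangle=-2a_{i+j+2}\qquad(i,j\ge0).$$

So the map $p\mapsto\sum p_iw_{i+1}$ sends any subspace on which the Hankel form is positive definite injectively onto a subspace on which $K_0$ is negative definite. The latter has dimension at most $k$. □

**Lemma 2.2.** *Suppose that the value $\varphi$ of a linear family with $m$ constraints is finite on an open interval $I$, and let $\Delta\subset I$ be a compact interval. Then there is a finite set $Z\subset\Delta$, containing the endpoints, with the following property. On each component $U$ of $\Delta\setminus Z$, $\varphi$ coincides with a function $\psi_U$ that is meromorphic on all of $I$, has no pole in $U$, and satisfies $\kappa(\psi_U,s)\le m$ for $s\in U$.*

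*Proof.* We first reduce the problem to finite dimensions. Let $V$ be the span of all $c_i(t)$ with $1\le i\le m$ and $t\in\mathbb R$, and let $N=V^\perp$. Then $\dim V\le2m$. Write $x=n+v$ with $n\in N$ and $v\in V$. The constraints involve only $v$, and

$$f(n+v,t)=\tfrac12q_t(n)+\langle\beta(v,t),n\rangle+f(v,t).$$

Here $q_t(n)=\langle n,T(t)n\rangle$, and $\beta(v,t)$ is the projection of $T(t)v+c_0(t)$ onto $N$. All the vectors $\beta(v,t)$ lie in one finite-dimensional space $W$.

Since $\varphi$ is finite on $I$, we have $q_t\ge0$ on $N$ for $t\in I$. Given $t,t_0\in I$, write $t=\theta t_0+(1-\theta)t_1$ with $t_1\in I$ and $0<\theta\le1$. Then $q_t\ge\theta q_{t_0}$. Hence the seminorms $q_t^{1/2}$, $t\in I$, are all equivalent.

Fix one of these seminorms. Let $\hat N$ be the Hilbert space obtained from $N$ by factoring out its null space and completing. On $\hat N$ we have $q_t(n)=\langle n,Q(t)n\rangle$, where $Q(t)$ is affine in $t$, and is positive and boundedly invertible for $t\in I$.

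Let $W_0$ consist of those $w\in W$ for which $\langle w,\cdot\rangle$ is bounded with respect to the seminorm. The Riesz theorem gives a linear map $W_0\to\hat N$. Extend it in any way to a linear map $\iota:W\to\hat N$. On $\hat N\times V$ define

$$\hat f(n,v,t)=\tfrac12\langle n,Q(t)n\rangle+\langle\iota\beta(v,t),n\rangle+f(v,t),$$

and put

$$M(v,t)=\min_{n\in\hat N}\hat f(n,v,t)=f(v,t)-\tfrac12\langle\iota\beta(v,t),Q(t)^{-1}\iota\beta(v,t)\rangle .$$

If $v$ is feasible at $t\in I$, then $\beta(v,t)\in W_0$, since otherwise $\inf_{n\in N}f(n+v,t)=-\infty$. By density this infimum equals $M(v,t)$. Therefore

$$\varphi(t)=\inf\{M(v,t): v\in V,\ g_i(v,t)\le0,\ i=1,\dots,m\}\qquad(t\in I).\tag{1}$$

This is a finite-dimensional quadratic program whose coefficients are analytic on $I$. A quadratic function bounded below on a nonempty polyhedron in a Euclidean space attains its infimum [9]. So (1) has a solution for each $t\in I$.

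For $\mathcal A\subset\{1,\dots,m\}$, consider the statement that (1) has a solution whose active set is $\mathcal A$. By the Tarski–Seidenberg theorem, it is a Boolean combination of sign conditions on finitely many polynomials in the coefficients. As a function of $t$, each such polynomial is analytic on $I$. It therefore vanishes identically or has finitely many zeros in $\Delta$. Removing these finitely many zeros and the endpoints of $\Delta$ leaves finitely many open intervals $U$, on each of which one set $\mathcal A$ works for all $t$.

Fix such $U$ and $\mathcal A$. For $t\in U$, the corresponding solution is a local minimizer of $M(\cdot,t)$ on the affine set $\{g_i(\cdot,t)=0,\ i\in\mathcal A\}$. Thus the linear system

$$\nabla_vM(v,t)+\sum_{i\in\mathcal A}\lambda_ic_i(t)=0,\qquad g_i(v,t)=0\quad(i\in\mathcal A)\tag{2}$$

is solvable. Moreover, the Hessian of $M(\cdot,t)$ is nonnegative on $\{v:\langle c_i(t),v\rangle=0,\ i\in\mathcal A\}$.

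The rank of an analytic matrix over the field of meromorphic functions on $I$ equals its pointwise rank outside a discrete set. Applying this to the matrix and the augmented matrix of (2), we see that (2) has a solution $(v(t),\lambda(t))$ that is meromorphic on $I$. Add its poles in $\Delta$ to the removed points, subdividing $U$ if necessary.

Put $n(t)=-Q(t)^{-1}\iota\beta(v(t),t)$. Away from the poles, $w(t)=(n(t),v(t),\lambda(t))$ is stationary for the affine family

$$\Phi(n,v,\lambda,t)=\hat f(n,v,t)+\sum_{i\in\mathcal A}\lambda_ig_i(v,t).$$

Let $\psi_U(t)=\Phi(w(t),t)$, which is meromorphic on $I$. For $t\in U$, the solution of (1) also gives a stationary point of $\Phi$, with value $\varphi(t)$. Hence $\psi_U=\varphi$ on $U$.

Finally, let $s\in U$. The subspace $\{(n,v,\lambda):\langle c_i(s),v\rangle=0,\ i\in\mathcal A\}$ has codimension at most $m$. On it the Hessian form of $\Phi(\cdot,s)$ equals that of $\hat f(\cdot,s)$. The latter is at least the Hessian form of $M(\cdot,s)$ evaluated at $v$, so it is nonnegative. Lemma 2.1 gives $\kappa(\psi_U,s)\le m$. □

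The next lemma is the main step in the converse direction.

**Lemma 2.3.** *Let $\psi$ be real-analytic near $[-1,1]$, let $s\in(-1,1)$, and suppose that $k=\kappa(\psi,s)<\infty$. Then there are a separable Hilbert space $X$, a number $\delta>0$ and an affine family of quadratic functions $\Phi$ on $X\oplus\mathbb R^k$ such that, for every $t\in[-1,1]$:*

a) *$K(t)$ is invertible, and the stationary value of $\Phi(\cdot,t)$ is $\psi(t)$;*

b) *$\langle x,K(t)x\rangle\ge\delta\|x\|^2$ for $x\in X$, and $\langle\lambda,K(t)\lambda\rangle\le-\delta\|\lambda\|^2$ for $\lambda\in\mathbb R^k$.*

*Proof. Step 1: a Hankel operator.* Write

$$\psi(t)=\psi(s)+\psi'(s)(t-s)+(t-s)^2h(t).$$

The function $h$ is analytic near $[-1,1]$. Hence $h(\cos\theta)=h_0+2\sum_{j\ge1}h_j\cos j\theta$, where $h_j=O(\rho_0^j)$ for some $\rho_0<1$.

Fix $\rho\in(\rho_0,1)$. Identify the real space $\ell^2$ with the space of power series in $z$ having square-summable real coefficients, and let $S$ be multiplication by $z$. The matrix

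$$\Gamma=(\rho^{-i-j}h_{i+j})_{i,j\ge0}$$

defines a compact self-adjoint operator with $\Gamma S=S^*\Gamma$. In particular, $\langle\Gamma(uv),1\rangle=\langle\Gamma u,v\rangle$ whenever $u,v\in\ell^2$ are analytic near the closed unit disc.

For $t=\cos\theta$ and $|\zeta|<1$, consider the Poisson kernel

$$P_t(\zeta)=\frac{1-\zeta^2}{1-2t\zeta+\zeta^2}=1+2\sum_{j\ge1}\zeta^j\cos j\theta .$$

Comparing series gives

$$h(t)=\langle\Gamma P_t(\rho z),1\rangle\qquad(t\in[-1,1]).\tag{3}$$

*Step 2: $\Gamma$ has exactly $k$ positive eigenvalues.* Put $\eta(\zeta)=2\zeta/(1-2s\zeta+\zeta^2)$. Then $P_t=P_s/(1-(t-s)\eta)$. Expanding (3) at $s$, we find that the Taylor coefficients of $\psi$ satisfy

$$a_{j+2}=\langle\Gamma (P_s\eta^j)(\rho z),1\rangle .$$

The function $P_s$ has no zero or pole in the open unit disc, so it has an analytic square root there with real coefficients. Consequently

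$$\sum a_{i+j+2}p_ip_j=\langle\Gamma u_p,u_p\rangle,\qquad u_p(z)=P_s(\rho z)^{1/2}\,p(\eta(\rho z)).\tag{4}$$

We claim that the functions $u_p$ are dense in $\ell^2$. The map $\eta$ is injective on the open unit disc, because $\eta(\zeta)=\eta(\zeta')$ implies $(\zeta-\zeta')(1-\zeta\zeta')=0$. So it maps $\{|\zeta|\le\rho\}$ onto a closed Jordan region symmetric about the real axis.

Let $u$ be a real polynomial. By Runge's theorem on this region, $u(\zeta/\rho)P_s(\zeta)^{-1/2}$ is a uniform limit on $\{|\zeta|\le\rho\}$ of polynomials in $\eta(\zeta)$. By symmetry these polynomials can be taken real. This proves the claim.

Positive definiteness of a finite Gram matrix survives small perturbations of the vectors. Therefore (4) and the claim show that the positive index of $\Gamma$ is $k$.

*Step 3: a norm in which the shift is a contraction.* Let $G=|\Gamma|$. Since $SS^*\le\mathrm{Id}$,

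$$(S^*GS)^2\le S^*G^2S=\Gamma SS^*\Gamma\le G^2 .$$

The square root is operator monotone, so $S^*GS\le G$.

Let $E$ be the completion of $\ell^2/\ker\Gamma$ for the inner product $(u,v)=\langle Gu,v\rangle$. Then $\rho S$ induces an operator $C$ on $E$ with $\|C\|\le\rho$. The sign of $\Gamma$ induces a self-adjoint involution $J$ on $E$ with $(Ju,v)=\langle\Gamma u,v\rangle$, and $JC$ is self-adjoint.

We have an orthogonal sum $E=X\oplus Y$, where $J=-\mathrm{Id}$ on $X$ and $J=\mathrm{Id}$ on $Y$. By Step 2, $Y$ can be identified with $\mathbb R^k$. If $e\in E$ is the class of the constant function $1$, then $(JC^je,e)=h_j$. Hence

$$h(t)=(JP_t(C)e,e).\tag{5}$$

*Step 4: the family.* For $t\in[-1,1]$, the inverse of $P_t(C)$ is

$$R(t)=\frac{1-t}2\,(1+C)(1-C)^{-1}+\frac{1+t}2\,(1-C)(1+C)^{-1}.$$

This operator is affine in $t$. It is a norm limit of real polynomials in $C$, so $JR(t)$ is self-adjoint.

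Put $\delta=(1-\rho)/(1+\rho)$. For $w=(1-C)y$,

$$\big((1+C)(1-C)^{-1}w,w\big)=\|y\|^2-\|Cy\|^2\ge(1-\rho^2)\|y\|^2\ge\delta\|w\|^2 .$$

The same estimate holds with $-C$ in place of $C$. Thus $(R(t)w,w)\ge\delta\|w\|^2$ for all $w\in E$ and $t\in[-1,1]$.

Define $K(t)=-JR(t)$ and

$$\Phi(w,t)=\tfrac12(w,K(t)w)+\sqrt2\,(t-s)(Je,w)+\psi(s)+\psi'(s)(t-s).$$

Since $(w,K(t)w)=-(Jw,R(t)w)$, assertion b) follows. The unique stationary point is $w(t)=\sqrt2\,(t-s)P_t(C)e$. By (5), the stationary value is $\psi(s)+\psi'(s)(t-s)+(t-s)^2h(t)=\psi(t)$. This proves a). □

An affine change of the variable $t$ changes $H_n$ by a congruence. So Lemma 2.3 applies to any compact interval in place of $[-1,1]$.

**Proposition 2.1.** *Let $\psi$ be real-analytic on an open interval $I$.*

a) *The number $\kappa(\psi,s)$ is the same for all $s\in I$. We denote it by $\kappa(\psi)$.*

b) *If $q$ is a nonzero real polynomial, then $\kappa(q^2\psi)\le\kappa(\psi)+\deg q$.*

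*Proof.* a) Let $s,s'\in I$ and suppose that $k=\kappa(\psi,s)<\infty$. Apply Lemma 2.3 on a compact subinterval containing both points in its interior. The operator $K(s')$ is nonnegative on $X$, which has codimension $k$. By Lemma 2.1, $\kappa(\psi,s')\le k$. Now interchange $s$ and $s'$.

b) We may assume that $0\in I$ and compute at $s=0$. The Hankel form of $\psi$ at $p$ is the constant term of the Laurent series $t^{-2}\psi(t)p(1/t)^2$. If $p$ is divisible by $z^{\deg q}$, then $q(t)p(1/t)=\tilde p(1/t)$ for a polynomial $\tilde p$ that depends linearly on $p$. For such $p$, the Hankel form of $q^2\psi$ at $p$ equals the Hankel form of $\psi$ at $\tilde p$. These polynomials $p$ form a subspace of codimension $\deg q$, and the inequality follows. □

## 3. Main results

**Theorem 3.1.** *Let $m\ge1$, and let $\psi$ be a $C^\infty$ function on an open interval $I$. The following statements are equivalent.*

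(i) *Every point of $I$ has a neighborhood on which $\psi$ is the value of some linear family with $m$ constraints.*

(ii) *$\psi$ is real-analytic and $\kappa(\psi)\le m$.*

(iii) *On every compact interval $\Delta\subset I$, $\psi$ is the value of a linear family with $m$ constraints on $\ell^2$ that is nondegenerate on $\Delta$, and whose solution makes all constraints active for each $t\in\Delta$.*

*Proof.* The implication (iii)⇒(i) is clear.

(i)⇒(ii). Let $t_0\in I$. By Lemma 2.2, $\psi$ agrees immediately to the left and to the right of $t_0$ with functions $\psi_-$ and $\psi_+$ that are meromorphic near $t_0$. Each of them is bounded on one side of $t_0$, so neither has a pole there. Since $\psi$ is $C^\infty$, they have the same Taylor series at $t_0$. Hence $\psi$ is analytic near $t_0$. Lemma 2.2 also gives $\kappa(\psi,s)\le m$ at some point $s$, and Proposition 2.1 a) yields (ii).

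(ii)⇒(iii). We may assume that $\Delta=[-1,1]$. Take $\Phi$ from Lemma 2.3. If $k<m$, add variables $\lambda_{k+1},\dots,\lambda_m$ and the terms $-\frac12\lambda_i^2$. This gives a family on $X\oplus\mathbb R^m$ with properties a) and b). Its stationary point $(x(t),\lambda(t))$ is continuous in $t\in\Delta$.

Let $\mathbf 1=(1,\dots,1)$ and substitute $\lambda=\mu-r\mathbf 1$, where $r>0$. In the new variables the family has the form

$$\tfrac12\langle x,A(t)x\rangle+\langle b_1(t),x\rangle+\langle\mu,B(t)x+b_2(t)\rangle-\tfrac12\langle\mu,D(t)\mu\rangle-\nu(t).\tag{6}$$

All its coefficients are affine in $t$, and $A(t),D(t)\ge\delta\,\mathrm{Id}$ on $\Delta$. Uniformly on $\Delta$ we have

$$\nu(t)=\tfrac{r^2}2\langle\mathbf 1,D(t)\mathbf 1\rangle+O(r)\qquad(r\to\infty).$$

As $m\ge1$, we can fix $r$ so large that $\nu(t)>0$ and $\mu(t):=\lambda(t)+r\mathbf 1$ has positive entries for all $t\in\Delta$.

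Consider the following problem in $(x,y,u)\in X\oplus\mathbb R^m\oplus\mathbb R$:

$$
\begin{cases}\min\ \tfrac12\langle x,A(t)x\rangle+\langle b_1(t),x\rangle+\tfrac12\langle y,D(t)y\rangle+\nu(t)(u^2-2u)\\ \text{s.t. } B(t)x-D(t)y+b_2(t)\le0 .\end{cases}\tag{7}
$$

This is a linear family with $m$ constraints. Its objective is uniformly strongly convex for $t\in\Delta$. Its constraint gradients are independent because $D(t)$ is invertible.

The stationarity equations of (6) are

$$A(t)x(t)+b_1(t)+B(t)^*\mu(t)=0,\qquad B(t)x(t)-D(t)\mu(t)+b_2(t)=0 .$$

They show that $(x(t),\mu(t),1)$ is a Karush–Kuhn–Tucker point of (7), with multiplier $\mu(t)$ and with all constraints active. By convexity it is the solution. By the second equation, its objective value equals the value of (6) at $(x(t),\mu(t))$, which is $\psi(t)$.

Finally, adding an unconstrained variable $\xi\in\ell^2$ with cost $\|\xi\|^2$ makes the underlying space isomorphic to $\ell^2$. □

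**Remark 3.1.** For a smooth function, then, allowing nonconvex objectives, non-Legendre forms or degenerate constraints never lowers the number $m\ge1$ of constraints needed on a compact subinterval. For $m=0$, Lemmas 2.2 and 2.3 give the classical statement recalled in the Introduction. An affine term has to be allowed in that case, because $f$ has no constant term.

We now return to the setting of [7]. Let $T_0$ be the operator in $\omega_0$. The form $\langle x,T_0x\rangle$ is a *Legendre form* if it is weakly lower semicontinuous, and $x_j\rightharpoonup x$ together with $\langle x_j,T_0x_j\rangle\to\langle x,T_0x\rangle$ implies $x_j\to x$. Consider the following conditions at $\omega_0$.

- (H1) $\langle x,T_0x\rangle$ is a Legendre form.
- (H2) Some $\bar x$ satisfies $g_i(\bar x,\omega_0)<0$ for $i=1,\dots,m$.
- (H3) $\langle v,T_0v\rangle>0$ for every $v\ne0$ with $\langle c_i,v\rangle\le0$ for $i=1,\dots,m$.

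These are the hypotheses of [7, Theorem 3.1], except for its additional assumption (A), which we do not use. Under (H1)–(H3), the problem $(QP_{\omega_0})$ has a solution and $\varphi$ is continuous at $\omega_0$ (see [6], in particular Theorem 3.1 of the arXiv version). A family that is nondegenerate near $t=0$ satisfies (H1)–(H3).

**Theorem 3.2.** *Let $m\ge1$ and let $(a_k)_{k\ge0}$ be a real sequence.*

a) *Under (H1)–(H3), for every direction $d$, the value $\varphi(\omega_0+td)$ is the sum of a convergent power series in $t$ on some interval $[0,\varepsilon)$.*

b) *The sequence $(a_k)$ is the coefficient sequence of such a series, for some Hilbert space and some $\omega_0,d$ with $m$ constraints satisfying (H1)–(H3), if and only if*

$$\limsup_k|a_k|^{1/k}<\infty$$

*and every matrix $(a_{i+j+2})_{i,j=0}^{n-1}$ has at most $m$ positive eigenvalues.*

*Proof.* Assume (H1)–(H3). Then $\varphi(t)$ is finite near $t=0$ and continuous at $0$. By Lemma 2.2, it agrees on some interval $(0,\varepsilon)$ with a function $\psi$ that is meromorphic near $[0,\varepsilon]$ and satisfies $\kappa(\psi,s)\le m$ for $s\in(0,\varepsilon)$.

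Since $\psi(t)\to\varphi(0)$ as $t\downarrow0$, the function $\psi$ is analytic at $0$ and $\psi(0)=\varphi(0)$. Proposition 2.1 a) gives $\kappa(\psi,0)\le m$. After decreasing $\varepsilon$, this proves a) and the necessity in b).

For the sufficiency, apply Theorem 3.1 to $\psi(t)=\sum a_kt^k$ on a small compact interval centered at $0$. □

The numbers $k!\,a_k$ are the one-sided derivatives of $\varphi$ at $\omega_0$ in the direction $d$. The next result shows at which order the number of constraints begins to restrict them.

**Corollary 3.1.** *Let $m\ge1$, and consider the problems with $m$ constraints that satisfy (H1)–(H3).*

a) *Every choice of $a_0,\dots,a_{2m+1}$ occurs. So does every choice of $a_0,\dots,a_{2m+2}$ with $a_{2m+2}\le0$.*

b) *If $a_2=\dots=a_{2m+1}=0$, then $a_{2m+2}\le0$. If also $a_{2m+2}=0$, then $\varphi(\omega_0+td)$ is affine in $t$ on some interval $[0,\varepsilon)$.*

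*Proof.* Consider a Hankel matrix of order $k-1$ whose main antidiagonal has entries $a\neq0$, and which vanishes on one side of that antidiagonal. Shrinking the entries on the other side to zero does not change the determinant, so it does not change the inertia. The number of positive eigenvalues is therefore

$$\lfloor k/2\rfloor\ \text{ if }a>0,\qquad\lfloor(k-1)/2\rfloor\ \text{ if }a<0.\tag{8}$$

For a polynomial of degree $k\ge2$ with leading coefficient $a$, the matrix $H_{k-1}$ has this form, and the larger $H_n$ only add zero rows and columns. So (8) gives its index $\kappa$. An affine function has $\kappa=0$. The polynomials with the coefficients listed in a) thus have $\kappa\le m$, and Theorem 3.2 applies.

For b), suppose that the series is not affine. Let $a_k$ be its first nonzero coefficient with $k\ge2$. Then $H_{k-1}$ again has the above form, with $a=a_k$. By (8) and Theorem 3.2, either $k\le2m+1$, or $k=2m+2$ and $a_k<0$. □

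If the number of constraints is not prescribed, the smoothness assumption can be dropped altogether.

**Theorem 3.3.** *Let $\Delta$ be a compact interval and let $\psi:\Delta\to\mathbb R$ be any function. The following statements are equivalent.*

(i) *$\psi$ is the restriction to $\Delta$ of the value of a linear family with finitely many constraints, and that value is finite on an open interval containing $\Delta$.*

(ii) *There is a finite set $Z\subset\Delta$, containing the endpoints, such that $\psi=\chi_U/q_U^2$ on each component $U$ of $\Delta\setminus Z$. Here $q_U$ is a real polynomial without zeros in $U$, and $\chi_U$ is real-analytic on an open interval containing all of $\Delta$, with $\kappa(\chi_U)<\infty$.*

*Proof.* (i)⇒(ii). Take $Z$ and $\psi_U$ from Lemma 2.2. Let $q_U$ be the monic polynomial whose zeros are the poles of $\psi_U$ in $\Delta$, counted with multiplicity. Then $\chi_U=q_U^2\psi_U$ is analytic near $\Delta$. Applying Proposition 2.1 b) on $U$, and then Proposition 2.1 a) to $\chi_U$, we obtain $\kappa(\chi_U)\le m+\deg q_U$.

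(ii)⇒(i). We may use equality constraints, since each is a pair of inequalities. We may also use constraints on scalar variables whose coefficients are polynomials in $t$. Indeed, a product $t^j\xi$ can be replaced by a new variable $\xi_j$, subject to $\xi_0=\xi$ and $\xi_{l+1}=t\xi_l$ for $l<j$. A polynomial constant term is handled in the same way, with a variable fixed at $1$.

Choose a compact interval $\Delta'$ that contains $\Delta$ in its interior and near which all $\chi_U$ are analytic. Fix a component $U=(t_1,t_2)$. By Theorem 3.1, $\chi_U$ is the value on $\Delta'$ of a nondegenerate family whose constraints are all active at the solution. Replacing these constraints by equalities does not change the value. By scaling, for every $\sigma\in\mathbb R$ and $t\in\Delta'$,

$$\min_x\Big\{\tfrac12\langle x,T(t)x\rangle+\sigma\langle c_0(t),x\rangle:\ \langle c_i(t),x\rangle+\sigma\alpha_i(t)=0\ \text{ for all } i\Big\}=\sigma^2\chi_U(t).\tag{9}$$

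The case $\sigma=0$ holds because $T(t)$ is positive.

Put $p(t)=(t-t_1)(t_2-t)$. Treat $\sigma$ as a variable, and introduce scalar variables $u,y,z$ with

$$0\le u\le1,\quad y\ge0,\quad u=p(t)y,\quad p(t)(1-u)\le0,\quad q_U(t)^2z=u,\quad\sigma=q_U(t)z.\tag{10}$$

For $t\in U$, this system is feasible and forces $u=1$ and $\sigma=1/q_U(t)$. For $t\notin U$, it is solved by setting all variables to zero. In that case it forces $u=0$, hence $q_U(t)z=0$ and $\sigma=0$.

The objective in (9) is a quadratic form in $(x,\sigma)$ that is affine in $t$. So (9) and (10) define a linear family whose value is $\psi$ on $U$ and $0$ on $\Delta'\setminus U$.

For $t_0\in Z$, minimize $\psi(t_0)u$ subject to

$$(t-t_0)u=0,\qquad u+(t-t_0)y=1 .$$

The value is $\psi(t_0)$ at $t_0$ and $0$ elsewhere.

Now take all these problems in independent variables and add their objectives. The resulting linear family has value $\psi$ on $\Delta$ and $0$ on $\Delta'\setminus\Delta$. □

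**Example 3.1.** Let $\psi(t)=t^p$ on $(0,\infty)$, where $0<p<2$ and $p\neq1$. At $s=1$,

$$a_{k+2}=\binom p{k+2}=\binom p2\int_0^1(-x)^k\,d\pi(x),$$

where $\pi$ is the probability measure with density proportional to $x^{1-p}(1-x)^p$. So every $H_n$ is definite, with the sign of $p(p-1)$.

Thus $\kappa(t^{1/2})=0$ and $\kappa(t^{3/2})=\infty$. By Proposition 2.1 b), $\kappa(t^{5/2})\le1$, and equality holds because $a_2>0$. Hence $t^{5/2}$ needs exactly one constraint on each compact interval in $(0,\infty)$. In contrast, $t^{3/2}$ is not the value of any linear family on any open subinterval of $(0,\infty)$.

**Example 3.2.** For $\psi(t)=e^t$ and $s=0$, the entries of $H_n$ are $1/(i+j+2)!$. Multiplying row $i$ by $(n+i+1)!$ turns the $(i,j)$ entry into a monic polynomial in $i$ of degree $n-1-j$. By Vandermonde's formula, $\det H_n$ has sign $(-1)^{n(n-1)/2}$.

The ratios of consecutive leading minors therefore alternate in sign, and $H_n$ has $\lceil n/2\rceil$ positive eigenvalues. So $e^t$ is not the value of any linear family on any open interval.

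**Example 3.3.** Let $\psi(t)=0$ for $t\le0$ and $\psi(t)=\sqrt{1+t}-1$ for $t\ge0$. By Theorem 3.3 and Example 3.1, $\psi$ is the value of a linear family near each point of $\mathbb R$. However, it is not the value of a single family on any open interval containing $[-2,1]$. Otherwise Theorem 3.3 would continue $\sqrt{1+t}$ meromorphically through $t=-1$. So the passage from local to global in Theorem 3.1 fails for functions that are merely continuous.

## 4. Conclusions

For smooth value functions along a line, the least number $m\ge1$ of linear inequality constraints needed on compact subintervals is $\max\{1,\kappa\}$. It can therefore be read from the Taylor coefficients at a single point. Under (H1)–(H3), this describes all possible sequences of directional derivatives of the optimal value.

Theorem 3.3 describes the nonsmooth value functions on compact intervals near which the value is finite, but it does not give their least number of constraints. That number, and the description of the value up to an endpoint of an interval of finiteness, are not determined here.
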